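# How Large Must an Autoencoder Be to Reach the Shannon Limit? Provable Role of Depth and Information Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoencoders are trained to compress, and Shannon's distortion-rate function says how well any compressor can do. The available theory evaluates particular shallow encoders, and it leaves open how large a network must be to approach this limit. We determine the order of that size for i.i.d. data whose coordinates are continuous with probability $p$ and take finitely many values otherwise, as for sparse Gaussian data. Coming within $\varepsilon$ of the limit takes $\Theta(p\log(1/\varepsilon))$ ReLU or sign neurons per coordinate. The lower bound holds in every dimension, for every depth, for arbitrary real weights and for an arbitrary decoder. Thus, when $p>0$, no encoder of size proportional to the dimension is asymptotically optimal. When $p=0$, such an encoder exists. Depth is necessary for the logarithmic size: with a fixed number of layers, the number of neurons per coordinate is at least a power of $1/\varepsilon$. The lower bound covers every quantizer that accesses its input through adaptive linear comparisons. For this class we find the exact leading term, which is $\frac p4\log_2(1/\varepsilon)$ comparisons per coordinate.

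## 1. Introduction

A neural compressor maps an input $\boldsymbol x\in\mathbb R^d$ to a code $\boldsymbol z$ of $n=rd$ bits, and then maps the code to a reconstruction $\hat{\boldsymbol x}(\boldsymbol z)$. Its mean-squared error (MSE) is

$$\mathcal R=d^{-1}\,\mathbb E\|\boldsymbol x-\hat{\boldsymbol x}(\boldsymbol z)\|^2 .$$

For i.i.d. data, $\mathcal R$ is at least Shannon's distortion-rate function. A theory of autoencoders for compression should say which architectures get close to that value.

Precise results are available for the one-layer encoder

$$\boldsymbol z=\mathrm{sign}(\boldsymbol B\boldsymbol x),\qquad \boldsymbol B\in\mathbb R^{n\times d}, \tag{1}$$

in the regime where $n$ is proportional to $d$. For Gaussian data and a linear decoder, Shevchenko et al. (2023) find the optimal MSE, which is $1-2r/\pi$ for $r\le1$. Shannon's value is $2^{-2r}$. For sparse Gaussian data, Kögler et al. (2024) prove that gradient descent with a linear decoder again arrives at $1-2r/\pi$. They also show that, for a Haar matrix $\boldsymbol B$, a nonlinear decoder does better, and they observe a further gain from additional decoding layers. It is natural to hope that enough layers, on both sides of the bottleneck, would close the gap to Shannon altogether. This leads to the following questions:

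> *Can a deep autoencoder of size proportional to $d$ reach the Shannon limit? If not, how many neurons does a gap of $\varepsilon$ cost, and how does the cost depend on the depth and on the structure of the data?*

We study these questions for all encoders made of ReLU, sign and similar neurons, with no restriction on the decoder. The structure of the data enters through the mass $p$ of the continuous part of a coordinate, which is its information dimension (Rényi, 1959). For sparse Gaussian data, $p$ is the fraction of nonzero entries. We prove the following.

- **Proportional size is not enough.** Let $p>0$. By Theorem 4.1, an encoder with $Wd$ neurons stays at distance at least $2^{-(4/p+o(1))W}$ from the Shannon limit, uniformly in $d$. With $L$ layers, the distance is also at least $W^{-4(L+1)/p-o(1)}$.

- **The exact cost in comparisons.** The first of these bounds holds for every algorithm that makes $Wd$ adaptive linear comparisons. Theorem 5.1 shows that its exponent is exact in that model: $(p/4+o(1))\log_2(1/\varepsilon)$ comparisons per coordinate are necessary and sufficient.

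- **Deep networks attain the optimal order.** Theorem 5.2 constructs deep encoders with $O(p\log(1/\varepsilon))$ neurons per coordinate. This matches the lower bound up to an absolute constant, and it is exponentially smaller than what any fixed depth needs. For finite alphabets, such as sparse Rademacher data, $O(d)$ neurons reach the Shannon limit as $d\to\infty$.

These results concern what a network can represent. The lower bound therefore applies to the outcome of any training procedure. We do not claim that gradient descent finds the constructions.

## 2. Related work

**Theory of neural compression.** The closest works are Shevchenko et al. (2023) and Kögler et al. (2024), both of which use the encoder (1). For deep encoders, Lei et al. (2024) report that nonlinear transform coding (Ballé et al., 2021) does no better than scalar quantization on i.i.d. sources, for all the depths and widths they tried. Zafari et al. (2026) examine neural compressors on structured sources, including sparse Gaussian data. We are not aware of an earlier lower bound on the gap to the Shannon limit for deep encoders with unrestricted weights.

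**Complexity versus gap.** Structured codes approach the Shannon limit with efficient encoders (Korada & Urbanke, 2010; Venkataramanan et al., 2014), and so do concatenations of short optimal codes (Gupta et al., 2008). Converses are known for particular families: sparse generator matrices (Dimakis et al., 2008; Kudekar & Urbanke, 2008), linear encoders over $\mathbb F_2$ (Wu, 2026), and stable lossless encoders (Wen & Gohari, 2026). Chataignon & Rini (2019) introduced quantization with a limited number of non-adaptive comparators. Our converse imposes no structure on the codebook, and it lets each comparison depend on all earlier ones.

**Benefits of depth.** Counting linear regions is a standard route to depth separations (Montúfar et al., 2014; Telgarsky, 2016). In particular, approximating a fixed curved function at bounded depth takes a number of neurons polynomial in $1/\varepsilon$ (Liang & Srikant, 2017; Yarotsky, 2017). Our lower bound also opposes curvature to piecewise linearity. Here, however, no target function is prescribed, since any good code is acceptable. Moreover, the bound must hold per coordinate as $d\to\infty$, when coordinates can share computation. Such sharing is known in circuit complexity as mass production (Uhlig, 1974; Paul, 1976). Our network construction uses its classical implementation by sorting; see Huybrechs (2025) for sorting with ReLU networks.

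## 3. Preliminaries

**Notation.** Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. The logarithm $\log$, the entropy $H$, the mutual information $I$ and the divergence $\mathrm{KL}$ are in base $e$. We write $[N]=\{1,\dots,N\}$.

**Data distribution.** The coordinates of $\boldsymbol x$ are i.i.d. copies of $X\sim\mu$, with zero mean and unit variance. Throughout,

$$\mu=(1-p)\,\mu_{\rm disc}+p\,\mu_{\rm cont},\qquad p\in[0,1],$$

where $\mu_{\rm disc}$ is supported on a finite set $\mathcal A$, and $\mu_{\rm cont}$ has a density that is continuous almost everywhere. This includes Gaussian, uniform, sparse Gaussian and sparse Laplace data. Sparse Rademacher data has $p=0$ in this notation.

**Excess loss.** Fix a rate of $r>0$ bits per coordinate, and set $R=r\log2$. The distortion-rate function is

$$D(R)=\min\{\mathbb E(X-V)^2:\ I(X;V)\le R\}.$$

For $p>0$, the convex function $D$ has a supporting line at $R$ with slope $-1/\beta$, for some $\beta\in(0,\infty)$ (Lemma A.1). We fix such a $\beta$. The *excess loss* of an autoencoder is

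$$\Delta=\Big(\frac{H(\boldsymbol z)}d+\beta\,\mathcal R\Big)-\big(R+\beta D(R)\big)\ \ge\ 0 . \tag{2}$$

This is the usual training objective of neural compression, minus its information-theoretic minimum. If $\boldsymbol z$ has at most $rd$ bits, then

$$\mathcal R-D(R)\ge\Delta/\beta . \tag{3}$$

Hence a lower bound on $\Delta$ covers both fixed-rate and entropy-coded compression.

**Network encoders.** A network has $L$ layers of widths $n_1,\dots,n_L$, and $N=\sum_l n_l$ neurons. Each neuron forms an affine combination of $\boldsymbol x$ and of the outputs of all earlier layers, so skip connections are allowed. It then applies an activation that is affine on each of two complementary half-lines, such as sign, ReLU or leaky ReLU. The *activation pattern* records the half-line used by each neuron. The code $\boldsymbol z$ is any function of this pattern, for instance the output of a final layer of sign neurons. Weights are arbitrary real numbers, and the decoder is an arbitrary function.

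**Comparison encoders.** A *linear decision tree* is a binary tree in which each internal node holds an affine function $\ell$ and branches on whether $\ell(\boldsymbol x)\ge0$. The code $\boldsymbol z$ is any function of the leaf. The height of the tree is the largest number of comparisons that it makes.

A network with $N$ neurons is such a tree, of height $N$. Indeed, once the pattern of the earlier layers is known, each pre-activation is affine in $\boldsymbol x$. The model also includes tree-structured vector quantizers, Viterbi encoding of trellis codes, and nearest-neighbor search in a latent codebook, because deciding which of two codewords is closer is an affine test.

Let $W_{\rm cmp}(\varepsilon)$ be the infimum of $N/d$ over all dimensions $d$, trees of height $N$ and decoders such that $\Delta\le\varepsilon$. Define $W_{\rm net}(\varepsilon)$ in the same way for networks with $N$ neurons, and $W_L(\varepsilon)$ for networks with at most $L$ layers. Then $W_{\rm cmp}\le W_{\rm net}\le W_L$.

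## 4. Limitations of encoders of proportional size

Our main result is a converse that holds uniformly in the dimension.

**Theorem 4.1 (Proportional size does not reach the Shannon limit).** *Let $p>0$, $r>0$ and $q\in(0,p)$. There is a constant $c>0$, depending only on $\mu,r,q$, such that the following holds for every $d$ and every decoder. If the encoder is a linear decision tree of height $N$ with $K$ reachable leaves, then*

$$\Delta\ \ge\ c\,\Big[\Big(1+\frac Nd\Big)K^{1/d}\Big]^{-4/q}. \tag{4}$$

*Consequently, every tree of height at most $Wd$, and every network with at most $Wd$ neurons, satisfies*

$$\Delta\ \ge\ c\,2^{-4W/q}. \tag{5}$$

*If the network has $L$ layers, then also*

$$\Delta\ \ge\ c\,\big(e(1+W)\big)^{-4(L+1)/q}. \tag{6}$$

By (3) and (5), the MSE of an encoder with $O(d)$ neurons stays above $D(R)$ by a constant, however large $d$ is. In the special case (1), no choice of $\boldsymbol B$ and no number of decoding layers closes the gap on sparse Gaussian data. Bound (6) adds that, at a fixed depth, widening the network reduces the gap at most polynomially.

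The theorem also holds for data that is sparse in another orthonormal basis, since a rotation can be absorbed in the affine tests and in the decoder. It holds for randomized encoders too, by conditioning on the random seed.

**Proof sketch.** Rate-distortion duality expresses the excess loss as

$$d\,\Delta=H(\boldsymbol z)-\mathbb E F_{\boldsymbol z}(\boldsymbol x),\qquad F_{\boldsymbol z}(\boldsymbol x)=2\beta\langle\boldsymbol x,\hat{\boldsymbol x}\rangle-\beta\|\hat{\boldsymbol x}\|^2-\sum_{i}\psi(x_i),$$

where $\hat{\boldsymbol x}=\hat{\boldsymbol x}(\boldsymbol z)$ and $\psi$ is strictly convex. An optimal code would tilt the prior on $\boldsymbol x$ by $e^{F_{\boldsymbol z}}$. This tilt is strictly log-concave, so it changes the distribution in *every* direction. We show that a small tree leaves a constant fraction of the directions essentially untouched.

Write $\boldsymbol x=\boldsymbol y+\sigma\boldsymbol g$, where $\boldsymbol g$ is nearly Gaussian on almost $pd$ coordinates and zero on the others. Reveal $\boldsymbol y$ and walk down the tree. When a comparison is too close to call, reveal $\boldsymbol g$ along its direction. Otherwise, predict the outcome. The predictions fail so rarely that listing the failures costs $o(\sigma^4)d$ nats (Lemma A.3). Predicting a path and correcting its errors is familiar from the compression of protocols (Barak et al., 2010).

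A close call confines $\boldsymbol y$ to a slab of width about $\sigma$ in a new orthogonal direction. A union bound over the leaves then shows that, on average, a constant fraction of the Gaussian directions is never revealed, provided that $\sigma$ is a small multiple of $[(1+N/d)K^{1/d}]^{-1/q}$ (Lemma A.4).

Along the remaining directions, the predicted code is constant, whereas $F_{\boldsymbol z}$ has curvature of order $\sigma^2$ as a function of $\boldsymbol g$. Each such direction costs the square of this curvature (Lemma A.2). Hence $\Delta\gtrsim\sigma^4$. Appendix A gives the full proof. ∎

## 5. Provable benefit of adaptivity and depth

We now show that Theorem 4.1 is exact to leading order for comparisons, and exact up to an absolute constant for networks.

### 5.1 Provable benefit of adaptivity

Rounding the continuous coordinates to precision $\sigma$ takes about $p\log_2(1/\sigma)$ comparisons per coordinate. The rounding error has variance of order $\sigma^2$, which might suggest the constant $p/2$. Adaptive comparisons need only half as many.

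**Theorem 5.1 (Exact cost in comparisons).** *Let $p>0$ and $r>0$, and suppose that $X$ has finite moments of all orders. Then, as $\varepsilon\to0$,*

$$W_{\rm cmp}(\varepsilon)=\Big(\frac p4+o(1)\Big)\log_2\frac1\varepsilon .$$

The leading term depends neither on the rate nor on the shape of the density.

The construction builds on the likelihood encoder (Song et al., 2016) and on bit-by-bit randomized encoding (Korada & Urbanke, 2010). In a block of length $k$, the rounded input determines all but $O(k^{2/3})$ bits of the codeword index, once those bits are given. The log-odds of each of them is a smooth function of the input. Measuring the input accurately along the gradient of this function reduces the error in the log-odds from about $\sigma$ to about $\sigma^2$, and the loss is the square of this error. Only $o(k)$ such directions are measured. The proof is in Appendix B.

### 5.2 Provable benefit of depth

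A tree may do arbitrary computation between comparisons, whereas a network pays for all computation in neurons. With enough depth, this costs only a constant factor.

**Theorem 5.2 (Deep encoders of optimal order).** *There is an absolute constant $C$ with the following property. Let $r>0$ and $\mathbb EX^4<\infty$. For every $\varepsilon>0$ and all sufficiently large $d$, there are a network encoder with $N$ ReLU and sign neurons, whose code has at most $rd$ bits, and a decoder, such that $\mathcal R\le D(R)+\varepsilon$ and*

$$\frac Nd\le\begin{cases}(Cp+o(1))\log_2(1/\varepsilon)&\text{if }p>0,\\[2pt] C(|\mathcal A|+r)&\text{if }p=0.\end{cases}$$

*Here $o(1)$ refers to $\varepsilon\to0$, with $\mu$ and $r$ fixed.*

The encoder spends high precision only on the continuous coordinates, and then looks up the best codeword for each block in a table. One lookup would be expensive. Many lookups can share one copy of the table, by being sorted together with it, and then they cost a constant number of neurons per bit. The proof is in Appendix C. Together with (3) and Theorem 4.1, this answers the questions of Section 1.

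**Corollary 5.3 (Exponential separation).** *Let $p>0$, $r>0$ and $\mathbb EX^4<\infty$. As $\varepsilon\to0$,*

$$\Big(\frac p4-o(1)\Big)\log_2\frac1\varepsilon\ \le\ W_{\rm net}(\varepsilon)\ \le\ \big(Cp+o(1)\big)\log_2\frac1\varepsilon ,$$

*whereas, for every fixed number of layers $L$,*

$$W_L(\varepsilon)\ \ge\ \varepsilon^{-\frac p{4(L+1)}+o(1)} .$$

**Sparse Gaussian versus sparse Rademacher data.** The two main examples of Kögler et al. (2024) behave differently. For sparse Rademacher data, the bound on $N/d$ in Theorem 5.2 does not depend on $\varepsilon$. Thus a sequence of deep encoders of proportional size has $\mathcal R\to D(R)$. For sparse Gaussian data, Theorem 4.1 rules this out at every rate and every sparsity level.

**Scope.** The converse uses the piecewise linearity of the encoder, and it does not cover smooth activations there. The network construction uses skip connections, large weights, a depth that grows as $\varepsilon\to0$, and a dimension exponential in the block length. The exact constant in $W_{\rm net}$ and the smallest depth at which logarithmic size is possible remain open.

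---

## Appendix A. Proof of Theorem 4.1

### A.1 Outline

Section A.2 collects the duality for $D(R)$ and an inequality for concave tilts of a Gaussian. Section A.3 extracts a small Gaussian component from the data. Section A.4 simulates the tree while reading only part of this component. Section A.5 turns the unread part into excess loss, which gives (4). Section A.6 deduces (5) and (6).

### A.2 Auxiliary results

The first lemma is classical (Berger, 1971; Csiszár, 1974). We prove it in the form that we need.

**Lemma A.1 (Duality).** *Let $p>0$ and $R>0$. The minimum defining $D(R)$ is attained by a pair $(X,V)$, and $D$ has a supporting line at $R$ with finite negative slope $-1/\beta$. Let $\nu$ be the law of $V$, and define*

$$\psi(x)=\log\int e^{2\beta xv-\beta v^2}\nu(dv),\qquad \imath(x,v)=2\beta xv-\beta v^2-\psi(x).$$

*Then:*

1. *$\psi$ is smooth and $\psi''>0$ on $\mathbb R$.*
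2. *$\mathbb E\,e^{\imath(X,v)}\le1$ for every $v\in\mathbb R$.*
3. *$\mathbb E[\beta X^2-\psi(X)]=R+\beta D(R)$.*
4. *Given $X=x$, the law of $V$ is $e^{\imath(x,v)}\nu(dv)$. Moreover, $\mathbb E\,\imath(X,V)=R$ and $V=\mathbb E[X\mid V]$.*

*Proof.* A minimizing sequence has bounded second moments, so it is tight. Mutual information and distortion are weakly lower semicontinuous, so the minimum is attained. The function $D$ is convex and nonincreasing, with $D(0)=1$ and $D(\infty)=0$. It is positive, because $I(X;X)=\infty$ when $p>0$. This gives the supporting line, as well as $D(R)<1$. The supporting line means that $I(X;V')+\beta\,\mathbb E(X-V')^2\ge R+\beta D(R)$ for every $V'$.

For a probability measure $\nu'$, the Gibbs variational principle gives

$$\Phi(\nu'):=-\mathbb E\log\int e^{-\beta(X-v)^2}\nu'(dv)=\min_{P_{V'|X}}\Big\{\mathbb E\,\mathrm{KL}(P_{V'|X}\,\|\,\nu')+\beta\,\mathbb E(X-V')^2\Big\},$$

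and the unique minimizer is proportional to $e^{-\beta(x-v)^2}\nu'(dv)$. The divergence term is at least $I(X;V')$, so $\Phi(\nu')\ge R+\beta D(R)$. For $\nu'=\nu$ and $V'=V$, the expression in braces equals $I(X;V)+\beta D(R)\le R+\beta D(R)$. Hence equality holds throughout. This proves item 3 and the first two claims of item 4. If $V\neq\mathbb E[X\mid V]$, then replacing $V$ by $\mathbb E[X\mid V]$ would lower the distortion without raising the information. This proves the last claim.

Since $\nu$ minimizes $\Phi$, comparison with $(1-s)\nu+s\delta_v$ gives $\mathbb E\log(1-s+se^{\imath(X,v)})\le0$. Dividing by $s$ and letting $s\downarrow0$ proves item 2, by monotone convergence.

Finally, $\psi$ is a log-Laplace transform that is finite everywhere, and $\psi''(x)$ is $4\beta^2$ times the variance of $e^{\imath(x,v)}\nu(dv)$. As $D(R)<1$, the measure $\nu$ is not a point mass. This proves item 1. ∎

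For vectors, write $\imath(\boldsymbol x,\boldsymbol v)=\sum_i\imath(x_i,v_i)$. Since $\imath(x,v)=\beta x^2-\psi(x)-\beta(x-v)^2$, item 3 turns (2) into

$$d\,\Delta=H(\boldsymbol z)-\mathbb E\,\imath(\boldsymbol x,\hat{\boldsymbol x}(\boldsymbol z)). \tag{7}$$

**Lemma A.2 (Cost of curvature).** *Let $\boldsymbol g$ be standard Gaussian in $\mathbb R^k$. Let $G$ be smooth with bounded third derivatives, and suppose that $-\boldsymbol I\preceq\nabla^2G\preceq-\alpha\boldsymbol I$ for some $\alpha>0$. Then*

$$\mathbb E\,e^{G(\boldsymbol g)/2}\le e^{-\alpha^2k/64}\big(\mathbb E\,e^{G(\boldsymbol g)}\big)^{1/2}.$$

*Proof.* The case $k=0$ is trivial. For $s\in[0,1]$, let $\mathbb E_s$ be the expectation under the density proportional to $e^{-U}$, where $U(\boldsymbol g)=\|\boldsymbol g\|^2/2-sG(\boldsymbol g)$. Note that $\boldsymbol I\preceq\nabla^2U\preceq2\boldsymbol I$.

Put $S=\|\nabla U\|^2-\mathrm{Tr}\,\nabla^2U$, so that $Se^{-U}$ is the Laplacian of $e^{-U}$. Integration by parts gives

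$$\mathbb E_sS=0,\qquad \mathbb E_s[SG]=\mathbb E_s\mathrm{Tr}\,\nabla^2G\le-\alpha k .$$

The integrated Bochner identity (Bakry et al., 2014) states that

$$\mathbb E_s\big(\mathrm{Tr}\,\nabla^2f-\langle\nabla U,\nabla f\rangle\big)^2=\mathbb E_s\big[\|\nabla^2f\|_F^2+\langle\nabla f,\nabla^2U\,\nabla f\rangle\big].$$

Taking $f=U$ and using $\mathbb E_sS=0$, we get

$$\mathbb E_sS^2\le4k+2\,\mathbb E_s\|\nabla U\|^2=4k+2\,\mathbb E_s\mathrm{Tr}\,\nabla^2U\le8k .$$

By Cauchy–Schwarz, $\mathrm{Var}_s(G)\ge\alpha^2k/8$. Thus $\Lambda(s)=\log\mathbb Ee^{sG}$ satisfies $\Lambda(0)=0$ and $\Lambda''\ge\alpha^2k/8$ on $[0,1]$. It follows that $\Lambda(1/2)\le\Lambda(1)/2-\alpha^2k/64$. ∎

### A.3 A Gaussian component of the data

Fix $q<q_1<\kappa<p$, and set $\gamma=1-q/q_1\in(0,1)$. Define

$$\Gamma=\Big(1+\frac Nd\Big)K^{1/d},\qquad\sigma=c_0\,\Gamma^{-1/q},\qquad\theta=\sigma^{-\gamma},\qquad\xi=\mathbb P(|\mathcal N(0,1)|\ge\theta).$$

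Here $c_0\in(0,1)$ is a sufficiently small constant that depends only on $\mu,r,q$. Since $\Gamma\ge1$, we have $\sigma\le c_0$. We also have $N/d\le\sigma^{-q}$. All terms $o(\sigma^4)$ below are uniform in $d$, in the tree and in the decoder.

A density that is continuous almost everywhere is the increasing limit, almost everywhere, of step functions. Hence $\mu$ dominates a step function of integral larger than $\kappa$, supported on finitely many disjoint bounded intervals. Let $\mathcal I$ be a compact interval containing all of them. Shorten each interval by a small $b>0$ at both ends, and lower the heights so that the integral becomes $\kappa$. The resulting function $\varphi$ has the property that its convolution with any probability measure on $[-b,b]$ is supported in $\mathcal I$ and dominated by $\mu$. In particular,

$$\mu=\varphi*\mathcal N_{\sigma,b}+(1-\kappa)\mu_0 ,$$

where $\mathcal N_{\sigma,b}$ is $\mathcal N(0,\sigma^2)$ conditioned on $[-b,b]$, and $\mu_0$ is a probability measure.

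Define a law $\mathbb Q$ for $(\boldsymbol m,\boldsymbol y,\boldsymbol g)$, independently across coordinates, as follows. Draw $m_i\sim\mathrm{Bern}(\kappa)$.

- If $m_i=1$, draw $y_i$ with density $\varphi/\kappa$ and, independently, $g_i\sim\mathcal N(0,1)$.
- If $m_i=0$, draw $y_i\sim\mu_0$ and set $g_i=0$.

Define $\mathbb P$ in the same way, but with each Gaussian $g_i$ conditioned on $|\sigma g_i|\le b$. Set $\boldsymbol x=\boldsymbol y+\sigma\boldsymbol g$. Under $\mathbb P$, the vector $\boldsymbol x$ has the data distribution.

Let $\eta$ be the probability that $|\mathcal N(0,\sigma^2)|>b$. Then $\eta=o(\sigma^8)$ and $\mathbb P\le(1-\eta)^{-d}\,\mathbb Q$. By Jensen's inequality, every nonnegative random variable $Z$ satisfies

$$\mathbb E_{\mathbb P}\log Z\le\log\mathbb E_{\mathbb Q}Z+d\cdot o(\sigma^4). \tag{8}$$

### A.4 Simulation of the tree

Let $\mathcal H\subseteq\mathbb R^d$ be the span of the coordinates with $m_i=1$, so that $\boldsymbol g\in\mathcal H$. For a set of levels $w\subseteq[N]$, we define the *run with advice $w$*. The run knows $(\boldsymbol m,\boldsymbol y)$. It maintains a subspace $E\subseteq\mathcal H$, initially $\{0\}$, and it knows the projection $\Pi_E\boldsymbol g$.

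Suppose that the run is at a node of level $j$ with affine function $\ell$. Let $\boldsymbol a$ be the projection of $\nabla\ell$ onto $\mathcal H\cap E^\perp$. The *prediction* at this node is $\hat\ell=\ell(\boldsymbol y+\sigma\Pi_E\boldsymbol g)$, and

$$\ell(\boldsymbol x)=\hat\ell+\sigma\langle\boldsymbol a,\boldsymbol g\rangle . \tag{9}$$

Call the node *close* if $|\hat\ell|<\theta\sigma\|\boldsymbol a\|$. The run proceeds as follows.

- If $\boldsymbol a\ne0$, and the node is close or $j\in w$, the run *opens* the node. It reads $\langle\boldsymbol e,\boldsymbol g\rangle$ for $\boldsymbol e=\boldsymbol a/\|\boldsymbol a\|$, adds $\boldsymbol e$ to $E$, and follows the branch given by $\ell(\boldsymbol x)$.
- Otherwise, it follows the branch given by $\hat\ell$.

Let $\boldsymbol z_w$ be the code at the leaf where the run ends; unreachable leaves are assigned any one of the codes. Let $E_w$ be the final subspace, and let $k_w=\dim\mathcal H-\dim E_w$.

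Each vector $\boldsymbol e$ is determined by what the run knows, and it is orthogonal to the earlier ones. By induction on the level, we obtain the following property.

**(G)** *Fix $w$. Under $\mathbb Q$, at any point of the run, and conditionally on $(\boldsymbol m,\boldsymbol y)$ and on the values read so far, the projection of $\boldsymbol g$ onto $\mathcal H\cap E^\perp$ is standard Gaussian on that space.*

The *correct advice* $w^*$ is a random set, built level by level: we put $j$ in $w^*$ when the node at level $j$ is not close and its prediction gives the wrong branch. The run with advice $w^*$ follows the true path, so $\boldsymbol z_{w^*}=\boldsymbol z$. By (9), at each level in $w^*$ we have $\boldsymbol a\ne0$ and $|\langle\boldsymbol e,\boldsymbol g\rangle|\ge\theta$. We apply (G) only to deterministic $w$.

**Lemma A.3 (The advice is cheap).** *There is a probability distribution $\omega$ on the subsets of $[N]$ such that $\mathbb E_{\mathbb P}\log(1/\omega(w^*))\le d\cdot o(\sigma^4)$.*

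*Proof.* On the event $w^*=w$, the run with advice $w$ opens every level in $w$, and each time it reads a value of modulus at least $\theta$. By (G), $\mathbb Q(w^*=w)\le\xi^{|w|}$.

Let $s=\sqrt\xi$ and $\omega(w)=s^{|w|}(1+s)^{-N}$. Then

$$\mathbb E_{\mathbb Q}\frac1{\omega(w^*)}\le(1+s)^N\sum_ws^{|w|}=(1+s)^{2N}\le e^{2sN}.$$

We have $sN/d\le\sigma^{-q}\sqrt\xi=o(\sigma^4)$, since $\xi\le2\exp(-\sigma^{-2\gamma}/2)$. The claim follows from (8). ∎

**Lemma A.4 (Many directions remain unread).** *For $c_0$ small enough, $\mathbb E_{\mathbb P}\,k_{w^*}\ge(\kappa-q_1)d$.*

*Proof.* Let $O^*$ be the set of levels opened by the run with advice $w^*$. Then $|O^*|=\dim E_{w^*}\le d$.

Condition on $\boldsymbol m$ and on the coordinates of $\boldsymbol y$ outside $\mathcal H$. Fix a leaf and a set $O\subseteq[N]$ that can occur together as the true leaf and $O^*$. They determine the opened nodes. By Gram–Schmidt, they also determine the vectors $\boldsymbol a_t$ and $\boldsymbol e_t$ of these nodes, for $t=1,\dots,|O|$. If this pair occurs, then for every $t$,

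$$|\hat\ell_t|<\theta\sigma\|\boldsymbol a_t\|\qquad\text{or}\qquad|\langle\boldsymbol e_t,\boldsymbol g\rangle|\ge\theta . \tag{10}$$

Here $\hat\ell_t$ is the sum of $\|\boldsymbol a_t\|\langle\boldsymbol e_t,\boldsymbol y\rangle$ and of a fixed affine function of the earlier pairs $(\langle\boldsymbol e_{t'},\boldsymbol y\rangle,\langle\boldsymbol e_{t'},\boldsymbol g\rangle)$, $t'<t$.

The density $\varphi/\kappa$ is bounded and compactly supported. So it is at most $C_0$ times the standard Gaussian density, for a constant $C_0\ge1$. At the price of a factor $C_0^d$, we may therefore take $\Pi_{\mathcal H}\boldsymbol y$ to be standard Gaussian on $\mathcal H$. The pairs are then i.i.d. standard Gaussian in $\mathbb R^2$. Given the earlier pairs, the first event in (10) confines $\langle\boldsymbol e_t,\boldsymbol y\rangle$ to an interval of length $2\theta\sigma$. Hence (10) has conditional probability at most $\rho:=\theta\sigma+\xi$, and the fixed pair occurs with $\mathbb Q$-probability at most $C_0^d\rho^{|O|}$.

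There are at most $K$ choices for the leaf. The number of choices for $O$ is at most

$$\sum_{t\le d}\binom Nt\le\binom{N+d}d\le\big(e(1+N/d)\big)^d. \tag{11}$$

Therefore $\mathbb E_{\mathbb Q}\,\rho^{-|O^*|}\le(eC_0\Gamma)^d$. For small $c_0$, (8) gives

$$\log(1/\rho)\cdot\mathbb E_{\mathbb P}|O^*|\le d\log(2eC_0\Gamma).$$

For small $c_0$, we also have $\rho\le2\sigma^{1-\gamma}$, and so

$$q_1\log(1/\rho)\ge q\log(1/\sigma)-\log2=\log\big(c_0^{-q}\,\Gamma/2\big)\ge\log(2eC_0\Gamma).$$

Thus $\mathbb E_{\mathbb P}|O^*|\le q_1d$. Since $\mathbb E_{\mathbb P}\dim\mathcal H=\kappa d$, the lemma follows. ∎

### A.5 From unread directions to excess loss

We first modify $\psi$ outside $\mathcal I$. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $\mathcal I$. Let $\tilde\psi$ agree with $\psi$ on $\mathcal I$ and satisfy $\tilde\psi''=\chi\psi''+1-\chi$. By Lemma A.1, there are constants $0<h_0\le h_1$ with $h_0\le\tilde\psi''\le h_1$, and $\tilde\psi'''$ is bounded.

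For each value $\zeta$ of the code, let $F_\zeta$ be $\imath(\boldsymbol x,\hat{\boldsymbol x}(\zeta))$ with $\psi$ replaced by $\tilde\psi$ in the coordinates where $m_i=1$. Under $\mathbb P$, these coordinates lie in $\mathcal I$, so the replacement has no effect.

We claim that, for every $\zeta$,

$$\log\mathbb E_{\mathbb Q}\,e^{F_\zeta}\le d\cdot o(\sigma^4). \tag{12}$$

The expectation factorizes over the coordinates. Consider coordinate $i$, and let $v=\hat x_i(\zeta)$. On the event $|\sigma g_i|\le b$, the exponent is $\imath(x_i,v)$, and the law of this coordinate under $\mathbb Q$ is dominated by its law under $\mathbb P$. By item 2 of Lemma A.1, this event contributes at most $1$. On the complement, $m_i=1$ and $y_i\in\mathcal I$, and the exponent is at most

$$\beta x_i^2-\tilde\psi(x_i)\le C_1(1+\sigma^2g_i^2),$$

for a constant $C_1$ that does not depend on $v$. By Cauchy–Schwarz, the complement contributes $O(\sqrt\eta)=o(\sigma^4)$. This proves (12).

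Write $P(\zeta)=\mathbb P(\boldsymbol z=\zeta)$ and $\alpha=h_0\sigma^2$, and take $c_0$ so small that $h_1\sigma^2\le1$. Fix $w$, and let $\mathcal F_w$ be generated by $(\boldsymbol m,\boldsymbol y)$ and by the values read in the run with advice $w$. Then $\boldsymbol z_w$, $E_w$ and $k_w$ are $\mathcal F_w$-measurable.

By (G), given $\mathcal F_w$, the unread part of $\boldsymbol g$ is standard Gaussian in dimension $k_w$. As a function of this part, $F_{\boldsymbol z_w}$ has Hessian between $-\boldsymbol I$ and $-\alpha\boldsymbol I$. Lemma A.2 and Jensen's inequality give

$$\begin{aligned}\mathbb E_{\mathbb Q}\Big[e^{\alpha^2k_w/64}\big(P(\boldsymbol z_w)\,e^{F_{\boldsymbol z_w}}\big)^{1/2}\Big]&\le\mathbb E_{\mathbb Q}\Big[\Big(\mathbb E_{\mathbb Q}\big[P(\boldsymbol z_w)\,e^{F_{\boldsymbol z_w}}\,\big|\,\mathcal F_w\big]\Big)^{1/2}\Big]\\&\le\Big(\sum_\zeta P(\zeta)\,\mathbb E_{\mathbb Q}\,e^{F_\zeta}\Big)^{1/2}\le e^{d\cdot o(\sigma^4)} .\end{aligned}$$

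Multiply by $\omega(w)$ and sum over $w$. All terms inside the expectation are nonnegative, so we may keep only the term $w=w^*$. We obtain $\log\mathbb E_{\mathbb Q}Z\le d\cdot o(\sigma^4)$ for

$$Z=\omega(w^*)\,e^{\alpha^2k_{w^*}/64}\big(P(\boldsymbol z)\,e^{F_{\boldsymbol z}}\big)^{1/2}.$$

On the other hand, (7) gives

$$\mathbb E_{\mathbb P}\log Z=-\mathbb E_{\mathbb P}\log\frac1{\omega(w^*)}+\frac{\alpha^2}{64}\,\mathbb E_{\mathbb P}\,k_{w^*}-\frac{d\,\Delta}2 .$$

Combining this with (8) and Lemmas A.3 and A.4, we conclude that

$$\Delta\ge\frac{h_0^2(\kappa-q_1)}{32}\,\sigma^4-o(\sigma^4).$$

For $c_0$ small enough, the error term is at most half of the main term. Substituting $\sigma=c_0\Gamma^{-1/q}$ proves (4).

### A.6 Counting activation patterns

If $N\le Wd$, then $K\le2^{Wd}$, so $\Gamma\le(1+W)2^W$. Applying (4) with some $q'\in(q,p)$ in place of $q$ absorbs the factor $1+W$. This gives (5), after decreasing $c$.

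For (6), fix the pattern of the layers before layer $l$. The neurons of layer $l$ then perform $n_l$ affine tests on $\mathbb R^d$. Any $d+1$ affine functions have a nontrivial linear combination that is constant, so $d+1$ tests cannot take all $2^{d+1}$ joint outcomes. By Sauer's lemma and (11), the layer has at most $(e(1+n_l/d))^d$ patterns. Hence $K^{1/d}\le(e(1+W))^L$, and (4) gives (6). ∎

## Appendix B. Proof of Theorem 5.1

The lower bound follows from (5) by letting $q\uparrow p$. For the upper bound, fix $\delta\in(0,1/2)$, let $\sigma\to0$, and set

$$k=\lceil\sigma^{-\delta}\rceil,\qquad T=k^{2/3},\qquad J=\lceil8T\rceil,\qquad M=\lceil e^{kR-2T}\rceil .$$

Note that $k^{3/2}\sigma\to0$. Call a quantity *negligible* if it is $O(k^{-a})$ for every $a>0$. Such a quantity is $o(\sigma^4)$. We first build a randomized encoder for a block $\boldsymbol x\in\mathbb R^k$, and then remove the randomness.

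### B.1 Rounding and candidate codewords

Call a block *good* if all its coordinates lie in $[-k,k]$ and at most $pk+T$ of them lie outside $\mathcal A$. By the moment assumption and Hoeffding's inequality, a block is bad with negligible probability.

With $O(k)$ comparisons, the encoder identifies the coordinates in $\mathcal A$ and decides whether the block is good. On a good block, it bisects the other coordinates and obtains $\tilde{\boldsymbol x}$ with $\|\boldsymbol x-\tilde{\boldsymbol x}\|_\infty\le\sigma$. So far, the number of comparisons is at most

$$O(k)+(pk+T)\lceil\log_2(2k/\sigma)\rceil=\big(p(1+\delta)+o(1)\big)\,k\log_2(1/\sigma). \tag{13}$$

Draw codewords $\boldsymbol v_{u,c}$ independently from $\nu^{\otimes k}$, for $u\in\{0,1\}^J$ and $c\in[M]$. A codeword is *admissible* if its norm is at most $k$. Given $(u,c)$, the decoder outputs $\boldsymbol v_{u,c}$ if it is admissible, and $\boldsymbol 0$ otherwise.

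For each $u$, let $c(u)$ be the index of an admissible $\boldsymbol v_{u,c}$ closest to $\tilde{\boldsymbol x}$. Ties go to the smallest index, and $c(u)=1$ if there is no admissible word. Let $\boldsymbol v_u$ be the output of the decoder on $(u,c(u))$, and define

$$Z(\boldsymbol x)=\frac1{2^JM}\sum_ue^{\imath(\boldsymbol x,\boldsymbol v_u)} .$$

**Lemma B.1.** *For some codebook, $\mathbb E[-\log Z(\boldsymbol x)\,;\,\boldsymbol x\text{ good}]$ is bounded above by a negligible quantity.*

*Proof.* Let $\mathcal G=\{(\boldsymbol x,\boldsymbol v):\|\boldsymbol v\|\le k,\ |\imath(\boldsymbol x,\boldsymbol v)-kR|\le T\}$. The variable $V=\mathbb E[X\mid V]$ has all moments. By Jensen's inequality,

$$0\le\beta x^2-\psi(x)\le\beta\,\mathbb E(x-V)^2,$$

so $\imath(X,V)$ has all moments too. The $a$-th absolute moment of a centered sum of $k$ i.i.d. copies is $O(k^{a/2})$. Hence, under $k$ i.i.d. copies of $(X,V)$, the complement of $\mathcal G$ has negligible probability. Let $f(\boldsymbol x)$ be its conditional probability given $\boldsymbol x$.

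Fix a good $\boldsymbol x$, and put

$$Y_u=\frac1M\sum_{c}e^{\imath(\boldsymbol x,\boldsymbol v_{u,c})}\,\mathbf 1\{(\boldsymbol x,\boldsymbol v_{u,c})\in\mathcal G,\ c=c(u)\}.$$

Over the random codebook, the $Y_u$ are i.i.d. and lie in $[0,e^{3T}]$. Their average is at most $Z(\boldsymbol x)$.

By item 4 of Lemma A.1, the expectation of the $c$-th summand is the probability of the indicated event when $\boldsymbol v=\boldsymbol v_{u,c}$ is drawn from the optimal channel given $\boldsymbol x$. Suppose that $(\boldsymbol x,\boldsymbol v)\in\mathcal G$ but $c\ne c(u)$. Then another admissible word $\boldsymbol v'$ with the same $u$ is at least as close to $\tilde{\boldsymbol x}$, and so

$$\imath(\boldsymbol x,\boldsymbol v')\ge\imath(\boldsymbol x,\boldsymbol v)-2\beta\|\boldsymbol x-\tilde{\boldsymbol x}\|\,\|\boldsymbol v-\boldsymbol v'\|\ge kR-T-1$$

for small $\sigma$. Since $\int e^{\imath(\boldsymbol x,\cdot)}d\nu^{\otimes k}=1$, Markov's inequality and a union bound show that such a word exists with probability at most $Me^{-kR+T+1}\le2e^{1-T}$. Therefore

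$$1-f(\boldsymbol x)-2e^{1-T}\le\mathbb EY_u\le1,\qquad\mathrm{Var}\Big(2^{-J}\sum_uY_u\Big)\le2^{-J}e^{3T}\le e^{-2T}.$$

Apply Markov's inequality to $f(\boldsymbol x)$ and Chebyshev's inequality to the average of the $Y_u$. Outside an event of negligible probability, over $\boldsymbol x$ and the codebook, $Z(\boldsymbol x)$ is at least $1$ minus a negligible quantity. On that event, we use $\imath(\boldsymbol x,\boldsymbol v)\ge-\beta\|\boldsymbol x-\boldsymbol v\|^2$, which gives

$$-\log Z(\boldsymbol x)\le\log M+\beta(\|\boldsymbol x\|+k)^2 .$$

The second moment of the right-hand side is polynomial in $k$, so this event contributes a negligible amount by Cauchy–Schwarz. The claim holds on average over codebooks, and hence for one of them. ∎

We fix such a codebook.

### B.2 Sampling one bit at a time

On a good block, we would like to draw $u$ from

$$P_{\boldsymbol x}(u)=\frac{e^{\imath(\boldsymbol x,\boldsymbol v_u)}}{2^JM\,Z(\boldsymbol x)}\ \propto\ \exp\big(2\beta\langle\boldsymbol x,\boldsymbol v_u\rangle-\beta\|\boldsymbol v_u\|^2\big).$$

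The candidates $\boldsymbol v_u$ are known from $\tilde{\boldsymbol x}$. Holding them fixed, let $\lambda(\boldsymbol x)$ be the log-odds of the bit $u_j$ under $P_{\boldsymbol x}$, given $u_1,\dots,u_{j-1}$. This is a difference of two log-sum-exp functions. Since $\|\boldsymbol v_u\|\le k$, we have $\|\nabla\lambda\|\le4\beta k$ and $\|\nabla^2\lambda\|_{op}\le4\beta^2k^2$.

For small $\sigma$, the affine function $\langle\nabla\lambda(\tilde{\boldsymbol x}),\boldsymbol x-\tilde{\boldsymbol x}\rangle$ lies in $[-1,1]$. Bisection finds its value to within $\sigma^2$ using $\lceil\log_2(2/\sigma^2)\rceil$ comparisons. Adding $\lambda(\tilde{\boldsymbol x})$, the encoder obtains a number $\tilde\lambda$ which, by Taylor's theorem, satisfies $|\tilde\lambda-\lambda(\boldsymbol x)|=O(k^3\sigma^2)$. It draws $u_j$ with log-odds $\tilde\lambda$.

Doing so for $j=1,\dots,J$ takes $o(k\log(1/\sigma))$ comparisons, so the right-hand side of (13) still bounds the total. Let $\tilde P_{\boldsymbol x}$ be the resulting law of $u$. The divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. By the chain rule,

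$$\mathrm{KL}(\tilde P_{\boldsymbol x}\,\|\,P_{\boldsymbol x})=O(Jk^6\sigma^4)=O(k^7\sigma^4).$$

The code of the block is $\zeta=(u,c(u))$ if the block is good, and $\zeta=(0,1)$ otherwise. Let $\mathsf U$ be the uniform law on the $2^JM$ codes. Then

$$I(\boldsymbol x;\zeta)-\mathbb E\,\imath(\boldsymbol x,\hat{\boldsymbol x}(\zeta))\le\mathbb E\Big[\mathrm{KL}(P_{\zeta|\boldsymbol x}\,\|\,\mathsf U)-\mathbb E\big[\imath(\boldsymbol x,\hat{\boldsymbol x}(\zeta))\,\big|\,\boldsymbol x\big]\Big].$$

On a good block, the expression in the outer brackets equals $\mathrm{KL}(\tilde P_{\boldsymbol x}\|P_{\boldsymbol x})-\log Z(\boldsymbol x)$. On a bad block, it is at most $\log(2^JM)+\beta(\|\boldsymbol x\|+k)^2$, and bad blocks contribute a negligible amount. By Lemma B.1,

$$I(\boldsymbol x;\zeta)-\mathbb E\,\imath(\boldsymbol x,\hat{\boldsymbol x}(\zeta))\le O(k^7\sigma^4). \tag{14}$$

### B.3 Removing the randomness

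We use the conditional form of the strong functional representation lemma (Li & El Gamal, 2018, Theorem 1 and equation (2)). For finite-valued $(A,U,B)$, it provides a seed $S$ independent of $(A,B)$ such that $U$ is a function of $(A,B,S)$ and, in bits,

$$H(U\mid B,S)\le I(A;U\mid B)+\log_2\big(I(A;U\mid B)+1\big)+4 .$$

Take $t$ independent blocks, so that $d=tk$. Write $\boldsymbol X$ for the whole input, $\boldsymbol U_j\in\{0,1\}^t$ for the $j$-th bits of all blocks, and $\boldsymbol z$ for the list of their codes. Let $A_j$ be the outcomes of all comparisons made before $\boldsymbol U_j$ is drawn.

The variable $A_j$ is a function of $(\boldsymbol X,\boldsymbol U_{<j})$, and the conditional law of $\boldsymbol U_j$ depends only on $(A_j,\boldsymbol U_{<j})$. Hence

$$I(A_j;\boldsymbol U_j\mid\boldsymbol U_{<j})=I(\boldsymbol X;\boldsymbol U_j\mid\boldsymbol U_{<j})\le t\log2 .$$

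Apply the lemma to $(A_j,\boldsymbol U_j,\boldsymbol U_{<j})$ for each $j$, with seeds $S_1,\dots,S_J$ that are independent of each other and of $\boldsymbol X$. This leaves the joint law of $(\boldsymbol X,\boldsymbol z)$ unchanged. The list $\boldsymbol c$ of second indices is a function of $(\boldsymbol X,\boldsymbol U)$, so $H(\boldsymbol c\mid\boldsymbol U)=I(\boldsymbol X;\boldsymbol c\mid\boldsymbol U)$. By the chain rule,

$$H(\boldsymbol z\mid S_1,\dots,S_J)\le I(\boldsymbol X;\boldsymbol z)+O(J\log t)=t\,I(\boldsymbol x;\zeta)+O(J\log t).$$

For each value of the seeds, the encoder is a deterministic linear decision tree. By (7) and (14), its excess loss, averaged over the seeds, is $O(k^6\sigma^4)+O(J\log t/(tk))$. Take $t$ large, and fix seeds that do at least as well as the average. Then

$$\Delta=O(\sigma^{4-6\delta}),\qquad N/d\le\big(p(1+\delta)+o(1)\big)\log_2(1/\sigma).$$

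It follows that $\limsup_{\varepsilon\to0}W_{\rm cmp}(\varepsilon)/\log_2(1/\varepsilon)\le p(1+\delta)/(4-6\delta)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 5.2

### C.1 Sorting and table lookup

Affine combinations of earlier outputs cost no neurons. In particular, a sign neuron provides the indicator of a half-line. For $\theta\in\{0,1\}$ and $|s|\le\Lambda$,

$$\theta s=\mathrm{ReLU}(s+2\Lambda\theta-\Lambda)-\Lambda\theta .$$

So one ReLU neuron swaps two bounded numbers $a,a'$ when $\theta=1$, through the outputs $a+\theta(a'-a)$ and $a'-\theta(a'-a)$. A comparator on bounded records (key, value) therefore takes three neurons: one compares the keys, and two perform the swaps.

Ajtai et al. (1983) show that $m$ records can be sorted by a fixed network of $O(m\log m)$ comparators.

**Lemma C.1 (Shared lookup).** *Let $B,B'\ge1$, and let $\mathsf T:\{0,\dots,2^B-1\}\to\{0,\dots,2^{B'}-1\}$ be any function. There is a network with $O(2^B(B+B'))$ neurons that receives $2^B$ integers $a_i$ in the domain of $\mathsf T$ and outputs the binary digits of every $\mathsf T(a_i)$. The implied constant is absolute.*

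*Proof.* Set $\mathsf T(-1)=0$. For each $a$ in the domain, create a constant record with key $2a$ and value $\mathsf T(a)-\mathsf T(a-1)$. For each input $a_i$, create a record with key $2a_i+1$ and value $0$. Sort these $2^{B+1}$ records, using $O(B2^B)$ neurons.

The prefix sums of the sorted values are linear functions of the outputs. At the position of input $i$, the prefix sum telescopes to $\mathsf T(a_i)$. Send the prefix sums through the same swaps in reverse order, reusing the comparison bits. This brings $\mathsf T(a_i)$ to the original position of input $i$, at the cost of one neuron per comparator. Finally, extract the $B'$ digits of each result by successive thresholding and subtraction, with one neuron per digit. ∎

### C.2 Digitizing the input

Let $p>0$, and let $\eta>0$ be so small that $\mathcal A\subset[-1/\eta,1/\eta]$. With $O(|\mathcal A|+1)$ neurons per coordinate, compute:

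- a *label* in $\{0,\dots,|\mathcal A|\}$, which names the element of $\mathcal A$ equal to $x_i$, and is $0$ if there is none;
- the *flag* $\mathbf 1\{x_i\in\mathcal A\}$;
- the value $\bar x_i$ of $x_i$ clipped to $[-1/\eta,1/\eta]$.

For the first two, we use $\mathbf 1\{x_i=a\}=\mathbf 1\{x_i\ge a\}+\mathbf 1\{x_i\le a\}-1$.

Split the coordinates into groups of size $G=\lceil(12/p)\log(1/\eta)\rceil$. In each group, sort the values $\bar x_i$ by their flags, so that the coordinates outside $\mathcal A$ come first. This takes $O(\log G)$ neurons per coordinate. Keep the first $\min\{G,\lceil2pG\rceil\}$ values, and bisect each of them to precision $\eta$, using $\lceil\log_2(2/\eta^2)\rceil$ neurons.

The sorting permutation depends only on the flags. Hence the labels and the bisection digits determine the following vector $\tilde{\boldsymbol x}$. Coordinates in $\mathcal A$ are exact, the other retained coordinates are within $\eta$ of $\bar x_i$, and the remaining ones are set to $0$.

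By the Chernoff bound, a group has more than $2pG$ coordinates outside $\mathcal A$ with probability at most $e^{-pG/3}\le\eta^4$. Therefore

$$\mathbb E(x_i-\bar x_i)^2\le\eta^2\,\mathbb EX^4,\qquad\mathbb E(\bar x_i-\tilde x_i)^2\le\eta^2+\eta^{-2}\eta^4 ,$$

and so $\mathbb E(x_i-\tilde x_i)^2=O(\eta^2)$.

### C.3 Encoding

By Shannon's source coding theorem (Berger, 1971) and the continuity of $D$ at $R$, there are a multiple $k$ of $G$ and a codebook $\mathcal C\subset\mathbb R^k$ with at most $2^{B'}$ words, where $B'=\lfloor rk\rfloor\ge1$, such that a block $\boldsymbol x\in\mathbb R^k$ satisfies

$$\mathbb E\,\mathrm{dist}(\boldsymbol x,\mathcal C)^2\le k\,(D(R)+\eta).$$

Pack the labels and digits of a block into one integer. This is a linear operation, and the integer has

$$B\le(4p+o(1))\,k\log_2(1/\eta)$$

bits. Let $\mathsf T$ map this integer to the index of a codeword $\boldsymbol v\in\mathcal C$ closest to $\tilde{\boldsymbol x}$. The decoder outputs $\boldsymbol v$. Since

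$$\|\boldsymbol x-\boldsymbol v\|\le\mathrm{dist}(\boldsymbol x,\mathcal C)+2\|\boldsymbol x-\tilde{\boldsymbol x}\|,$$

Minkowski's inequality shows that the MSE of a block is at most $D(R)+O(\eta)$.

Apply Lemma C.1 to batches of $2^B$ blocks, and copy the output digits into a final layer of sign neurons. The code has at most $rd$ bits. Fewer than $k2^B$ coordinates are left outside the batches. Reconstructing them by $0$ adds at most $k2^B/d$ to the MSE, which is at most $\eta$ for large $d$.

With absolute implied constants, the number of neurons per coordinate is

$$O(|\mathcal A|+1)+O(\log G)+O(B/k+r)\le(Cp+o(1))\log_2(1/\eta).$$

Taking $\eta$ to be a small constant multiple of $\varepsilon$ proves the theorem for $p>0$.

If $p=0$, the labels determine $\boldsymbol x$ exactly, and we omit the clipping, the groups and the bisection. Then $B=k\lceil\log_2(|\mathcal A|+1)\rceil$. The same construction uses $O(|\mathcal A|+r)$ neurons per coordinate, whatever the values of $k$ and $\varepsilon$. ∎
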